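# Sharp approximation thresholds for the sum of cluster diameters in $\ell_p$ and other product-closed classes of metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how the geometry of the input affects the approximability of partitioning $n$ points into $k$ clusters of least total diameter. A $(t,\lambda)$-octahedron consists of $t$ pairs of points such that the distance within each pair exceeds $\lambda$ times every distance between different pairs. Let $\Lambda$ be the critical value of $\lambda$ below which a class of metrics contains arbitrarily large octahedra. For every class, we give a randomized $(\Lambda+\varepsilon)$-approximation in quasi-polynomial time. If the class is closed under subspaces, scaling and $\ell_p$-products, any fixed ratio below $\Lambda$ yields a constant factor approximation for Min-UnCut. The latter is NP-hard by a recent preprint of OpenAI, and was previously known to be hard under the Unique Games Conjecture. For points in $\ell_p$ of unbounded dimension, our algorithm runs in polynomial time and the threshold is $\max(2^{1/p},2^{1-1/p})$. In Euclidean space it is $\sqrt2$. The same thresholds hold for finding a subset of given size and least diameter.

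## 1. Introduction

Approximation algorithms for clustering are usually designed for arbitrary metrics, and the matching lower bounds use metrics built from arbitrary graphs. Actual inputs tend to be vectors, matrices or points of a curved space. A tight result for arbitrary metrics does not say what can be achieved on such inputs, or which feature of the geometry matters.

We study these questions for the sum of cluster diameters. Doddi et al. [9] showed that ratios below 2 are NP-hard in general metrics. Charikar and Panigrahy [8] gave the first constant factor approximation. Their first step replaces diameters by radii, at the price of a factor 2. After several improvements [6,11,14], Grandoni, Gupta and Yadav [17] obtained an approximation scheme for radii, and hence the ratio $2+\varepsilon$ for diameters. Thus the only remaining loss is the one in that first step. Approximation schemes are known for small $k$ [16] and small doubling dimension [3]. In high dimensional Euclidean space, an approximation scheme is ruled out under the Exponential Time Hypothesis [4], and we know of no earlier ratio better than $2+\varepsilon$.

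We show that a single geometric quantity, the *octahedral constant* $\Lambda\in[1,2]$, governs this loss. For any class of metrics, the ratio $\Lambda+\varepsilon$ is achievable with at most $k$ clusters in randomized time $n^{O(\log n)}$. For product-closed classes (Definition 1.3), every fixed ratio below $\Lambda$ is NP-hard, given the hardness of Min-UnCut [22]. Writing $J_p=\max(2^{1/p},2^{1-1/p})$, we obtain in particular the following thresholds.

| Class (unbounded dimension) | Threshold | Time for threshold $+\,\varepsilon$ |
|---|---|---|
| Euclidean space | $\sqrt2$ | polynomial |
| $\ell_p$, $1\le p<\infty$ | $J_p$ | polynomial |
| Schatten $p$-norms, $1<p<\infty$ | $J_p$ | quasi-polynomial |
| CAT(0) spaces | $\sqrt2$ | quasi-polynomial |

In $\ell_p$, the threshold equals Jung's constant, which is the loss from enclosing a set in a ball. This is not true in general. We give a product-closed class of normed spaces in which enclosing balls lose the full factor 2, while the threshold is at most $\sqrt3$.

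Our results also apply to choosing $q$ input points of least diameter. In Euclidean space, Afshani and Hatami [1] gave a $(\sqrt2+\varepsilon)$-approximation for this problem and proved hardness below $\sqrt{4/3}$. Our reduction closes this gap. For the maximum cluster diameter, a different objective, see Fleischmann et al. [13].

In Section 2, we show that a space without large octahedra has a short list of sets, called containers, that approximate all possible clusters. The halving argument used there comes from the work of Alon et al. [2] on partial concept classes, and is related to a protocol of Yannakakis [25]. In Section 3, we turn containers into a clustering. Dynamic programming over random partitions was used for the sum of radii in [3,15,17]. From [17] we also take randomly shifted scales, the enlargement of large clusters to absorb small ones, and the use of local cost estimates to guide the partition. We need a version for arbitrary containers and prove it in full, with a counting rule that avoids Lagrangean rounding. Section 4 gives the reduction from Min-UnCut. Section 5 states the resulting thresholds.

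### 1.1. Preliminaries

Let $(X,d)$ be a metric space with $n$ points. We write $B(x,r)$ for the set of points of $X$ within distance $r$ of $x$. The *cost* of a family of sets is the sum of their diameters.

**Definition 1.1** (sum-diameters, subset-diameter). The sum-diameters problem asks for a partition of $X$ into at most $k$ clusters of least cost, denoted $\mathrm{OPT}$. The subset-diameter problem asks for $q$ points of $X$ of least diameter. Both $k$ and $q$ are part of the input.

**Definition 1.2** (octahedral constant). For $\lambda\ge1$, a *$(t,\lambda)$-octahedron* consists of points $x_1,y_1,\dots,x_t,y_t$ such that, for some $D>0$, every $d(x_i,y_i)$ exceeds $\lambda D$, while points with different indices are within distance $D$. For a class $\mathcal M$ of finite metric spaces,
$$\Lambda(\mathcal M)=\inf\{\lambda\ge1:\ \text{for some } t,\text{ no space in }\mathcal M\text{ contains a }(t,\lambda)\text{-octahedron}\}.$$

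The triangle inequality excludes $(2,2)$-octahedra, so $\Lambda(\mathcal M)\le2$.

**Definition 1.3** (product-closed). A class is *product-closed* if it is closed under isometries, subspaces, scaling and, for some fixed $1\le p<\infty$, under $\ell_p$-products. The $\ell_p$-product of $(X_1,d_1)$ and $(X_2,d_2)$ is $X_1\times X_2$ with the metric $(d_1^p+d_2^p)^{1/p}$.

**Definition 1.4** (containers). A family $\mathcal F$ of subsets of $X$ is a family of *$\lambda$-containers* if every nonempty $A\subseteq X$ lies in some $C\in\mathcal F$ with $\operatorname{diam}C\le\lambda\operatorname{diam}A$.

Inputs are given by their distances, except that points of $\ell_p$ are given by coordinates. Running times omit a factor polynomial in the input length. Irrational distances can be rounded up to a fine common grid, which preserves the triangle inequality and changes ratios by an arbitrarily small amount.

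## 2. Finding containers

### 2.1. A halving algorithm

Suppose $X$ has no $(t,\lambda)$-octahedron, and fix $D>0$. Call a pair of points *far* if their distance exceeds $\lambda D$. A *configuration* is a set of far pairs in which points from different pairs are within distance $D$.

For $U\subseteq X$, let $\varphi(U)$ be the number of configurations inside $U$, including the empty one. A configuration has fewer than $t$ pairs. Hence $1\le\varphi(U)\le n^{2t}$, and $\varphi(U)$ can be computed in time $n^{O(t)}$. For $x\in U$, put $U_x=U\cap B(x,D)$.

**Algorithm** CONTAINERS$(U)$

1. Call $x\in U$ *heavy* if $\varphi(U_x)>\varphi(U)/2$, and *light* otherwise.
2. Output the set of heavy points.
3. For each light $x\in U$, call CONTAINERS$(U_x)$.

**Lemma 2.1.** *Every set output by the algorithm has diameter at most $\lambda D$.*

**Proof.** Let $\{x,y\}\subseteq U$ be far. A configuration lying in both $U_x$ and $U_y$ can be extended by the pair $\{x,y\}$. The extension lies in $U$ but in neither $U_x$ nor $U_y$, and distinct configurations have distinct extensions. Therefore
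$$\varphi(U_x)+\varphi(U_y)\le\varphi(U).$$
So $x$ and $y$ are not both heavy. □

**Theorem 2.1.** *If $X$ has no $(t,\lambda)$-octahedron, a family of $\lambda$-containers can be listed in time $n^{O(t\log n)}$.*

**Proof.** List all singletons, and run CONTAINERS$(X)$ for every positive distance $D$ occurring in $X$. Each recursive call at least halves $\varphi$. The depth is therefore at most $2t\log_2n$, which gives the running time.

Let $A$ have diameter $D$, and consider a call with $A\subseteq U$. If all points of $A$ are heavy, this call outputs a set containing $A$. Otherwise $A$ has a light point $x$, and $A\subseteq U_x$, so we pass to the call on $U_x$. This process ends, and Lemma 2.1 bounds the diameter of the resulting set. □

### 2.2. Polynomially many containers in $\ell_p$

We use two classical facts about a finite set $A\subset\ell_p$, where $1<p<\infty$.

* Some point $c$ of the convex hull of $A$ satisfies $\|a-c\|\le\frac12J_p\operatorname{diam}A$ for all $a\in A$. This is Jung's theorem for $\ell_p$ [10,23].
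* For each $\varepsilon>0$ there is $m=m(p,\varepsilon)$ such that every point of the convex hull is within $\varepsilon\operatorname{diam}A$ of an average of $m$ points of $A$, repetitions allowed. This is Maurey's lemma [24].

**Theorem 2.2.** *For fixed $1\le p<\infty$ and $\varepsilon>0$, a family of $(J_p+2\varepsilon)$-containers for $X\subset\ell_p$ can be listed in polynomial time.*

**Proof.** For every average $c'$ of $m$ input points and every $y\in X$, list the set $\{x\in X:\|x-c'\|\le\|y-c'\|\}$. Given $A$, the two facts provide such a $c'$ within $(J_p/2+\varepsilon)\operatorname{diam}A$ of all points of $A$. Take $y$ to be a point of $A$ farthest from $c'$. For $p=1$ we have $J_1=2$, and $m=1$ suffices. □

Given $\lambda$-containers, subset-diameter can be approximated within $\lambda$: among the containers with at least $q$ points, take one of least diameter and keep $q$ of its points. Sum-diameters needs more work.

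## 3. From containers to $k$ clusters

Let $\mathcal F$ be a family of $\lambda$-containers. It includes all singletons. We assume $k<n$, so that $\mathrm{OPT}>0$. Fix $0<\varepsilon\le1/4$ and put
$$\delta=10^{-6}\varepsilon^3,\qquad \ell=\lceil 20/(\varepsilon\delta)\rceil,\qquad \Gamma=2^\ell,\qquad M=\lceil22\Gamma/(\varepsilon\delta)\rceil .$$
Note that $\Gamma\ge64/\delta^2$.

The algorithm guesses a number $T$ with $\mathrm{OPT}\le T\le2\,\mathrm{OPT}$. One of the values $2^id(x,y)$ with $0\le i\le\lceil\log_2n\rceil$ will do. It also guesses a *fixed cost* $z$ from the set
$$Z=\{T\}\cup\{d(x,y)/m:\ x\ne y,\ 1\le m\le n\}.$$
The *price* of a cluster $A$ is $\operatorname{diam}A+z$. Let $F(S)$ be the least total price of a partition of $S$. Then $F$ is monotone, and $z\le F(S)\le nz$ for nonempty $S$.

We can estimate $F(S)$ within a factor 6. The primal–dual algorithm of [8, Theorem 4.1], with all fixed costs equal to $z$, covers $S$ by $m$ balls of total radius $C$, where $C+3mz\le3F(S)$. Hence $F(S)\le2C+mz\le6F(S)$.

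The next procedure partitions $X$ into parts of diameter at most $R$. It uses repeated sampling in the manner of Kleinberg and Tardos [20].

**Procedure** CARVE$(R)$

1. For each $x$, compute $w(x)$ with $F(B(x,R/32))\le w(x)\le6F(B(x,R/32))$.
2. Start with $N=\emptyset$ and scan the points in non-increasing order of $w$. Add a point to $N$ if it is farther than $R/8$ from every point already in $N$.
3. Repeat until every point is taken:
   - (a) Draw $c\in N$ with probability proportional to $w(c)$.
   - (b) Independently draw $r\in[0,R/2]$ with $\Pr[r\ge u]=(1-2u/R)^2$.
   - (c) Make the untaken points of $B(c,r)$, if any, a new part.

A round takes any given remaining point with probability $\Omega(n^{-2})$, so the expected running time is polynomial.

*The hierarchy.* Choose $s$ uniformly from $\{1,\dots,\ell\}$ and put
$$R_j=2^{-s}\,\varepsilon T\,\Gamma^{\,j-h}\qquad(0\le j\le h).$$
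Here $h\ge1$ is the least integer for which $R_0$ is below the smallest positive distance for every $s$. Note that $\varepsilon T/\Gamma\le R_h\le\varepsilon T/2$.

Run CARVE$(R_j)$ independently for $j=1,\dots,h$. The *cells of level $j$* are the parts of the common refinement of partitions $j,\dots,h$. The cells of level 0 are the singletons, and $X$ is the only cell of level $h+1$. The cells form a tree, and a cell of level $j\le h$ has diameter at most $R_j$. Order the points from left to right so that every cell is an interval.

*Selections.* A *selection* gives each cell a list of at most $M$ members of $\mathcal F$. If $C$ is on the list of $v$, we call $(v,C)$ an *entry*. The set $C$ may extend outside $v$. The cost of a selection is the sum of $\operatorname{diam}C$ over its entries.

A leaf is *served* if a set on its list contains it. An internal cell is *served* if each of its children is either served or contained in a set on that cell's list. An entry $(v,C)$ is *counted* if $C$ has no point to the left of the interval $v$.

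**Algorithm** CLUSTER

1. For each guess of $T$ and $z$:
   - (a) Build the hierarchy.
   - (b) Find a cheapest selection that serves the root and has at most $k$ counted entries, if one exists.
   - (c) Merge intersecting sets of this selection until the sets are disjoint.
2. Return the cheapest partition found.

Step 1(b) is a dynamic program. For each cell $v$ and each $\kappa\le k$, compute the least cost of serving $v$ with at most $\kappa$ counted entries in its subtree. To do so, try every list for $v$. Then distribute the remaining count, by the usual knapsack recursion, among the children not contained in a listed set. This takes time $|\mathcal F|^{M+O(1)}$.

### 3.1. Analysis

**Lemma 3.1.** *Step 1(c) produces a partition into at most $k$ clusters, whose cost is at most that of the selection.*

**Proof.** Since the root is served, every point $x$ has an entry $(v,C)$ with $x\in v\cap C$. So the sets cover $X$. Merging two intersecting sets does not increase the cost.

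Let $x$ be the leftmost point of a final cluster, and take such an entry $(v,C)$ for $x$. The set $C$ lies in this cluster. It therefore has no point to the left of $x$, and hence none to the left of $v$. Thus every final cluster contains the set of a counted entry. □

It remains to exhibit a cheap selection. We use two lemmas whose proofs are in Section 3.2. The first makes an optimal solution locally sparse.

**Lemma 3.2.** *There are $z\in Z$ and a partition $\mathcal O$ into at most $k$ clusters, of cost at most $\mathrm{OPT}+4\varepsilon T\le2T$, such that:*

(i) *$F(A)\ge\frac\varepsilon2\operatorname{diam}A$ for every $A\in\mathcal O$.*

(ii) *For every $x\in X$ and $r\le\varepsilon T$, the clusters of $\mathcal O$ that meet $B(x,r)$ and have diameter at most $r$ have total price at most $11r+z$. In particular, their total diameter is at most $11r$.*

**Lemma 3.3.** *Let $x\in S\subseteq X$ with $\operatorname{diam}S\le R/8$, and put $W(x)=\sum_{c\in N\cap B(x,R)}w(c)$. The expected number of parts of* CARVE$(R)$ *that meet $S$ is at most*
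$$\Big(1+\frac{4\operatorname{diam}S}{R}\sqrt{\frac{W(x)}{w(x)}}\Big)^2 .$$

Fix $z$ and $\mathcal O$ from Lemma 3.2. The *level* of $A\in\mathcal O$ is the least $j\le h$ with $\operatorname{diam}A\le\delta R_j$, or $h+1$ if there is none. The clusters of level 0 are exactly the singletons. A cluster of level $j\ge1$ satisfies
$$\operatorname{diam}A>\delta R_{j-1}.\tag{1}$$
For such a cluster, let $A^+$ be the set of points within $4R_{j-1}$ of $A$. For a singleton, let $A^+=A$.

Say that $A$, of level $j$, is *absorbed* if some $A'\in\mathcal O$ of level $j'>j$ is within distance $2R_{j'-1}$ of it. Every point of $A^+$ is then within $(4/\Gamma+\delta+2)R_{j'-1}$ of $A'$, so $A^+\subseteq A'^+$. The other clusters are *survivors*. Since absorption increases the level, the sets $A^+$ of the survivors cover $X$. Levels and survival depend on $s$ but not on the random choices in CARVE.

For a survivor $A$ of level $j$, let $n_A$ be the number of cells of level $j$ that meet $A^+$.

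**Lemma 3.4.** *For every value of $s$ and every survivor $A$, we have $\mathbf E[n_A\mid s]\le1+\varepsilon$.*

**Proof.** At levels 0 and $h+1$ we have $n_A=1$. Let $A$ have level $1\le j\le h$ and diameter $D$, and fix $x\in A$. Consider CARVE$(R)$ for $R=R_i$, where $j\le i\le h$.

Since $A\subseteq B(x,R/32)$, Lemma 3.2(i) gives
$$w(x)\ge F(A)\ge\max(z,\varepsilon D/2).$$

Every cluster meeting $B(x,2R)$ has level at most $i$, because otherwise it would absorb $A$. These clusters thus have diameter at most $\delta R$. By Lemma 3.2(ii), their total price is at most $22R+z$. They cover the balls $B(c,R/32)$ for $c\in N\cap B(x,R)$. These balls are more than $R/16$ apart, so each of the clusters meets at most one of them. It follows that $W(x)\le6(22R+z)$, and therefore
$$\sqrt{W(x)/w(x)}\le17\sqrt{R/(\varepsilon D)}.$$

We have $\operatorname{diam}A^+\le D+8R_{j-1}\le R/8$. Using $\delta R_{j-1}<D\le\delta R_j$,
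$$\frac{D+8R_{j-1}}{\sqrt{DR_i}}\le\Big(\sqrt\delta+\frac8{\sqrt{\delta\Gamma}}\Big)\Gamma^{-(i-j)/2}\le2\sqrt\delta\;2^{-(i-j)}.$$
By Lemma 3.3, the expected number of parts of partition $i$ that meet $A^+$ is at most $\big(1+136\sqrt{\delta/\varepsilon}\;2^{-(i-j)}\big)^2$.

The number $n_A$ is at most the product of these counts over $i=j,\dots,h$. The counts are independent given $s$, so
$$\mathbf E[n_A\mid s]\le\exp\big(544\sqrt{\delta/\varepsilon}\big)=e^{0.544\,\varepsilon}\le1+\varepsilon.\qquad\square$$

**Lemma 3.5.** *For every outcome of the hierarchy there is a selection that serves the root and has at most $k$ counted entries. The cheapest one has expected cost at most $\lambda(1+\varepsilon)^2\operatorname{cost}(\mathcal O)$.*

**Proof.** For a survivor $A$ of level $j\ge1$, choose a container $C_A$ for the set of points within $5R_{j-1}$ of $A$. Then $C_A$ contains every cell of level $j-1$ that meets $A^+$, and
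$$\operatorname{diam}C_A\le\lambda(\operatorname{diam}A+10R_{j-1}).\tag{2}$$
For a singleton survivor, let $C_A=A$. Put $C_A$ on the list of each of the $n_A$ cells of its level that meet $A^+$.

*Counted entries.* Only the leftmost of these $n_A$ entries can be counted, since $C_A\supseteq A^+$. There are thus at most $k$ counted entries.

*The root is served.* Otherwise there is a path of unserved cells from the root to a leaf $\{x\}$, in which no cell is contained in a set on its parent's list. But $x\in A^+$ for some survivor $A$, say of level $j$. If $j=0$, the leaf is served. If $j\ge1$, the cell of level $j$ on the path lists $C_A$, which contains the next cell on the path. Both cases are contradictions.

*List lengths.* By (1), the root lists at most $2T/(\delta R_h)\le2\Gamma/(\varepsilon\delta)$ sets. Now let $v$ have level $1\le j\le h$, and let $x\in v$. Every cluster contributing to the list of $v$ meets $B(x,2R_j)$ and has diameter in $(\delta R_{j-1},\delta R_j]$. By Lemma 3.2(ii), there are at most $22\Gamma/\delta$ such clusters. A leaf lists at most one set. All these bounds are at most $M$.

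*Cost.* Fix $A\in\mathcal O$ of diameter $D>0$, and let $j$ be its level, which depends on $s$. The $\ell$ values of $s$ give distinct values of $R_{j-1}$, each equal to $\varepsilon T$ times a power of 2. By (1), each is below $D/\delta$, so their sum is below $2D/\delta$. Thus
$$\mathbf E[10R_{j-1}]\le20D/(\delta\ell)\le\varepsilon D.$$
By (2) and Lemma 3.4, the expected contribution of $A$ is at most $\lambda(1+\varepsilon)^2D$. Singletons contribute nothing. □

Since $\operatorname{cost}(\mathcal O)\le(1+8\varepsilon)\mathrm{OPT}$, the output of CLUSTER has expected cost $(1+O(\varepsilon))\lambda\,\mathrm{OPT}$. We take the best of $O(1/\varepsilon)$ runs, apply Markov's inequality to the cost and to the running time, and rescale $\varepsilon$. This gives the following theorem.

**Theorem 3.1.** *Fix $\varepsilon>0$. Given a family $\mathcal F$ of $\lambda$-containers, a randomized algorithm finds a partition into at most $k$ clusters in time $|\mathcal F|^{O_\varepsilon(1)}$. With probability at least $2/3$, its cost is at most $(1+\varepsilon)\lambda\,\mathrm{OPT}$.*

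### 3.2. Technical proofs

**Proof of Lemma 3.2.** Start from an optimal partition. We first save some clusters by merging, and then spend the savings on splitting.

*Merging.* This step follows the greedy rule of [8, Section 2]. Among the balls of radius $r\le\varepsilon T$ that meet $m\ge2$ clusters, choose one minimizing $r/(m-1)$, and merge those $m$ clusters. The cost rises by at most $2r$. Repeat until the chosen radii sum to at least $\varepsilon T$, or no such ball remains. The total rise is at most $4\varepsilon T$.

Merging never increases the number of clusters that a ball meets, so the chosen ratios are non-decreasing. If the radii reach $\varepsilon T$, let $z$ be the last ratio. We have then saved at least $\varepsilon T/z$ clusters. Otherwise let $z=T$. In both cases $z\in Z$, and
$$\text{every ball of radius } r\le\varepsilon T\text{ meets at most }1+r/z\text{ clusters.}\tag{3}$$

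Next, merge any group of two or more clusters whose merger does not raise the cost, until no such group remains. Call the result $\mathcal O'$. Property (3) still holds. The union of the clusters meeting a ball of radius $r$ has diameter at most $2r$ plus the two largest of their diameters. Hence all but the two largest of these clusters have total diameter at most $2r$.

*Splitting.* Replace each $A\in\mathcal O'$ with $F(A)<\frac\varepsilon2\operatorname{diam}A$ by a partition of $A$ of price $F(A)$. Call the result $\mathcal O$. The cost does not rise. At most $\frac\varepsilon2\cdot2T/z=\varepsilon T/z$ clusters are added, which the savings cover in the first case above. In the second case nothing is split, since $F(A)\ge z=T$. So $|\mathcal O|\le k$.

Any subfamily of a partition of least price is itself a partition of least price of its union. In particular, each new part $A$ has $F(A)=\operatorname{diam}A+z$. This proves (i).

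For (ii), let $m$ clusters of $\mathcal O'$ meet $B(x,r)$. The clusters of $\mathcal O$ considered in (ii) lie in $B(x,2r)$. Those coming from a single $A\in\mathcal O'$ therefore have total price at most $4r+z$. Their total price is also at most $\operatorname{diam}A+z$. Use the first bound for the two largest $A$, and the second for the rest. By (3), the total is at most $8r+2r+mz\le11r+z$. □

**Proof of Lemma 3.3.** For $c\in N$, put
$$a_c=\Big(1-\frac2R\max_{y\in S}d(c,y)\Big)_+,\qquad b_c=\Big(1-\frac2R\min_{y\in S}d(c,y)\Big)_+ .$$
A ball drawn around $c$ contains $S$ with probability $a_c^2$, and meets $S$ with probability $b_c^2$. The number of parts meeting $S$ is at most the number of balls meeting $S$, up to and including the first that contains $S$. The latter number is geometric, with mean
$$\sum_cw(c)b_c^2\Big/\sum_cw(c)a_c^2.$$

We have $b_c\le a_c+2\operatorname{diam}S/R$, and $b_c=0$ for $c\notin B(x,R)$. Minkowski's inequality gives
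$$\sqrt{\textstyle\sum_cw(c)b_c^2}\le\sqrt{\textstyle\sum_cw(c)a_c^2}+\frac{2\operatorname{diam}S}R\sqrt{W(x)}.$$
By step 2 of CARVE, some $c\in N$ has $d(c,x)\le R/8$ and $w(c)\ge w(x)$. For this point $a_c\ge1/2$, so $\sum_cw(c)a_c^2\ge w(x)/4$. Dividing and squaring proves the lemma. □

## 4. Hardness of approximation

In Min-UnCut, we are given a simple graph $G$. We must give each vertex $a$ a sign $\sigma_a$ so as to minimize the number of *uncut* edges, those whose ends have the same sign. We use the following result.

**Theorem 4.1** (OpenAI [22]). *For every fixed $C>1$, approximating Min-UnCut within a factor $C$ is NP-hard, even on simple unweighted graphs.*

The source is a 2026 preprint. The same conclusion was known earlier under the Unique Games Conjecture [19]. Our reduction itself is unconditional.

Let $O_t(\lambda)$ be the *regular octahedron*. Its points are the letters $\pm1,\dots,\pm t$. Opposite letters are at distance $\lambda$, and all other distinct letters are at distance 1.

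**Lemma 4.1.** *If $\mathcal M$ is product-closed and $1<\lambda<\Lambda(\mathcal M)$, then $O_t(\lambda)\in\mathcal M$ for every $t\ge2$.*

**Proof.** Suppose $d_1,\dots,d_m$ are metrics of $\mathcal M$ on the same set, and $c_i>0$. Then $(\sum_ic_id_i^p)^{1/p}$ is in $\mathcal M$, since it is the metric on the diagonal of a product of scaled spaces.

Take a $(t,\lambda)$-octahedron in $\mathcal M$. Average $d^p$ over all permutations of its points that preserve the pairing. The result has one value $a$ on the $t$ pairs and one value $b>0$ on all other pairs of distinct points, with $a>\lambda^pb$. Averaging over all permutations instead gives an equilateral metric. We may therefore add any $c>0$ to both $a$ and $b$. Choose $c$ with $a+c=\lambda^p(b+c)$, and rescale. □

Fix $p$ and $1\le\rho<\lambda\le2$. Choose an integer $K\ge3$ with
$$\lambda\,(1-2/K)^{1/p}>\rho.\tag{4}$$
Our points are words of length $K$ over $O_t(\lambda)$, with
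$$d(w,w')=\Big(\frac1K\sum_{i=1}^Kd(w_i,w_i')^p\Big)^{1/p}.$$
Only a constant number of distinct distances occur. Two words that are opposite in no position are within distance 1. By (4), two words that are opposite in at least $K-2$ positions are farther apart than $\rho$.

As in the reductions of Feder and Greene [12], we replace each edge by a chain of points. Let $G$ have vertices $1,\dots,t$ and $m\ge1$ edges, oriented arbitrarily. For $e=(a,b)$ and $1\le j\le K-1$, let
$$w(e,j)=(\underbrace{a,\dots,a}_{K-j},\ \underbrace{-b,\dots,-b}_{j}).$$
Let $P(G)$ consist of these $L=(K-1)m$ words and their negatives. It has $2L$ points.

**Lemma 4.2.** *If some assignment leaves $u$ edges uncut, then $P(G)$ has a subset of $L-(K-1)u$ points with diameter at most 1.*

**Proof.** For every cut edge $e=(a,b)$, take the $K-1$ words $\sigma_aw(e,j)$. Their letters are $\sigma_aa$ and $-\sigma_ab=\sigma_bb$. So no two of the chosen words contain opposite letters. □

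**Lemma 4.3.** *From a set $Q\subseteq P(G)$ of diameter at most $\rho$, one can compute in polynomial time an assignment with at most $L-|Q|$ uncut edges.*

**Proof.** The set $Q$ contains at most one of $\pm w(e,j)$. Call $e$ *full* if $Q$ contains one of them for every $j$. At most $L-|Q|$ edges are not full.

The words $w(e,j)$ and $-w(e,j+1)$ are opposite in $K-1$ positions. So the words of a full edge $e=(a,b)$ all occur in $Q$ with the same sign $\tau$. Let this edge propose $\sigma_a=\tau$ and $\sigma_b=-\tau$.

Whenever the sign $\sigma$ is proposed for a vertex $v$, the set $Q$ contains a word with $K-1$ copies of the letter $\sigma v$, namely the word at that end of the chain. Conflicting proposals would give two words of $Q$ that are opposite in at least $K-2$ positions. Hence the proposals agree, and any assignment extending them cuts all full edges. □

**Theorem 4.2.** *Fix $1\le p<\infty$ and $1\le\rho<\lambda\le2$, and let $K\ge 3$ satisfy (4). Suppose sum-diameters or subset-diameter has a $\rho$-approximation on the spaces $P(G)$. Then polynomially many calls to it give a $(K-1)$-approximation for Min-UnCut.*

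**Proof.** We try all values $u<m$ for the optimum of Min-UnCut and keep the best assignment found. Consider the correct value, and put $q=L-(K-1)u$. By Lemma 4.3, it suffices to find at least $q$ points of $P(G)$ with diameter at most $\rho$. By Lemma 4.2, a $\rho$-approximation for subset-diameter does this directly.

For sum-diameters, let $G'$ consist of $H=4KL+1$ disjoint copies of $G$. Put
$$X=P(G'),\qquad k=|X|-Hq+1.$$
Lemma 4.2 gives a set of $Hq$ points with diameter at most 1. Making all other points singletons shows that $\mathrm{OPT}\le1$. The approximation algorithm thus returns a partition of cost at most $\rho<2$, whose clusters $C$ satisfy
$$\sum_C(|C|-1)\ge Hq-1.\tag{5}$$

Distinct words are at distance at least $1/K$, so fewer than $2K$ clusters are not singletons. Words from different copies of $G$ are at distance exactly 1, so at most one cluster meets two copies. Let $Q$ be that cluster, or any cluster if there is none. Every other cluster has at most $2L$ points. Now (5) gives
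$$|Q|\ge Hq-4KL>H(q-1).$$
Hence $Q$ has at least $q$ points in some copy of $P(G)$, and their diameter is at most $\rho$. □

## 5. The thresholds

The hardness statements in this section rely on Theorem 4.1.

**Theorem 5.1.** *Let $\mathcal M$ be a class of finite metric spaces. The following hold for both sum-diameters and subset-diameter on $\mathcal M$.*

(a) *For every fixed $\varepsilon>0$, there is a randomized $(\Lambda(\mathcal M)+\varepsilon)$-approximation running in time $n^{O(\log n)}$. The constant in the exponent depends on $\mathcal M$ and $\varepsilon$.*

(b) *If $\mathcal M$ is product-closed, approximation within any fixed ratio $1\le\rho<\Lambda(\mathcal M)$ is NP-hard.*

**Proof.** For (a), let $\lambda=\Lambda(\mathcal M)+\varepsilon/2$. For some constant $t$, no space in $\mathcal M$ has a $(t,\lambda)$-octahedron. Theorem 2.1 gives $\lambda$-containers. These solve subset-diameter directly, and sum-diameters by Theorem 3.1.

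For (b), choose $\rho<\lambda<\Lambda(\mathcal M)$. By Lemma 4.1 and product closure, all the spaces $P(G)$ belong to $\mathcal M$. Apply Theorems 4.1 and 4.2. □

Some closure assumption is needed in (b). The class of the spaces $O_t(2)$ has $\Lambda=2$, yet both problems are trivial on it.

**Theorem 5.2.** *Fix $1\le p<\infty$ and $\varepsilon>0$. For points in $\ell_p$ with the dimension part of the input, both problems have randomized polynomial time $(J_p+\varepsilon)$-approximations. Any fixed ratio below $J_p$ is NP-hard, even for points with coordinates in $\{-1,0,1\}$.*

**Proof.** The algorithms follow from Theorems 2.2 and 3.1.

For $p\ge2$, the vectors $\pm e_1,\dots,\pm e_t$ form a scaled copy of $O_t(2^{1-1/p})$. For $p\le2$, take $t$ rows of a Sylvester–Hadamard matrix of order less than $2t$, together with their negatives. Opposite vectors differ in every coordinate, and all other pairs differ in half the coordinates. They therefore form a scaled copy of $O_t(2^{1/p})$. Concatenating the vectors of the letters realizes $P(G)$ in $\ell_p$, up to scale, with $\lambda=J_p$. Apply Theorems 4.1 and 4.2. □

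### 5.1. Computing the octahedral constant

In the following examples, an inequality on four points bounds $\Lambda$ from above.

**Lemma 5.1.** *Suppose a norm satisfies $\|a+b\|^\alpha+\|a-b\|^\alpha\le2c^\alpha$ for all $\|a\|,\|b\|\le1$, where $\alpha>0$. Then the space has no $(2,c)$-octahedron.*

**Proof.** Given such an octahedron, scale it so that $D=1$, and put
$$a=\tfrac12\big((x_1-y_2)+(x_2-y_1)\big),\qquad b=\tfrac12\big((x_1-x_2)+(y_2-y_1)\big).$$
Both have norm at most 1. However, $a+b=x_1-y_1$ and $a-b=x_2-y_2$ both have norm greater than $c$. □

*Schatten norms.* Let $1<p<\infty$. The Clarkson–McCarthy inequalities [21] give the hypothesis of Lemma 5.1 with $\alpha=\max(p,p/(p-1))$ and $c=J_p$. Diagonal matrices realize $\ell_p$, and block diagonal matrices realize $\ell_p$-products. So the class is product-closed and $\Lambda=J_p$.

*Nonpositive curvature.* CAT(0) spaces satisfy the quadrilateral inequality [5]
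$$d(x_1,y_1)^2+d(x_2,y_2)^2\le d(x_1,x_2)^2+d(x_1,y_2)^2+d(y_1,x_2)^2+d(y_1,y_2)^2.\tag{6}$$
This excludes $(2,\sqrt2)$-octahedra. Finite subsets of CAT(0) spaces are closed under $\ell_2$-products and include all finite Euclidean sets, so their threshold is $\sqrt2$. The same holds for the larger class of all metrics satisfying (6).

*A class where balls give the wrong answer.* Consider Bynum's norm [7], $\|x\|=\max(\|x^+\|_2,\|x^-\|_2)$, where $x^\pm$ are the positive and negative parts of $x$. Let $\mathcal M$ consist of the finite subsets of $\ell_2$-sums of copies of this space. This class is product-closed. The norm satisfies the known inequality [18]
$$\|a+b\|^2+\|a-b\|^2\le3\|a\|^2+3\|b\|^2.$$
To check it, negate and interchange $a$ and $b$ as needed so that both norms on the left are attained by positive parts. Then sum the scalar inequality $(u+v)_+^2+(u-v)_+^2\le3u_+^2+\frac32v^2$ over the coordinates, and use $\|b\|_2^2\le2\|b\|^2$. The inequality passes to $\ell_2$-sums, so $\Lambda(\mathcal M)\le\sqrt3$.

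On the other hand, the vectors $e_1,\dots,e_m$ of one summand have diameter 1. Suppose a ball of radius $r\le1$ contains them, and let $c$ be the component of its center in that summand. Then $\|c^+\|_2\le2$, so $c_i\le2/\sqrt m$ for some $i\le m$, and $r\ge1-2/\sqrt m$. Enclosing balls thus lose a factor tending to 2, even with arbitrary centers, while Theorem 5.1 achieves $\sqrt3+\varepsilon$.

### 5.2. The number of containers

The quasi-polynomial bound in Theorem 2.1 cannot be made polynomial in general. Alon et al. [2] construct, for arbitrarily large $m$, a set of partial functions from $\{1,\dots,m\}$ to $\{0,1\}$ with two properties. No two arguments receive all four pairs of values. Any set of total functions that contains an extension of each partial function has size at least $m^{(\log m)^{1-o(1)}}$.

**Theorem 5.3.** *For $\lambda<\sqrt{7/3}$, there are arbitrarily large metrics satisfying (6) for which every family of $\lambda$-containers has size at least $n^{(\log n)^{1-o(1)}}$.*

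**Proof.** Take the $2m$ points $(i,b)$ with $b\in\{0,1\}$. The squared distance between $(i,0)$ and $(i,1)$ is $7/3$. For $i\ne j$, the squared distance between $(i,b)$ and $(j,b')$ is 1 if one of the partial functions maps $i$ to $b$ and $j$ to $b'$, and $5/3$ otherwise. All positive distances lie in $[1,2]$, so this is a metric.

Inequality (6) holds in every metric when two of the four points coincide, so assume they are distinct. If both terms on the left equal $7/3$, some term on the right equals $5/3$, and the right side is at least $14/3$. Otherwise the left side is at most 4 and the right side is at least 4.

The graph of each partial function has diameter at most 1. Its container includes at most one of $(i,0)$ and $(i,1)$ for each $i$, and so extends to a total function. The bound of [2] now applies. □

Since $\sqrt{7/3}>\sqrt2$, polynomially many containers cannot approach the threshold for this class. It remains open whether another method attains $\Lambda+\varepsilon$ in polynomial time for every product-closed class. It would also be interesting to determine the threshold of an individual normed space whose finite subsets are not product-closed.
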